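\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\EE}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\CD}{\mathcal D}
\newcommand{\CG}{\mathcal G}
\newcommand{\CK}{\mathcal K}
\newcommand{\CL}{\mathcal L}
\newcommand{\CM}{\mathcal M}
\newcommand{\CR}{\mathcal R}
\newcommand{\CS}{\mathcal S}
\newcommand{\CT}{\mathcal T}
\newcommand{\CU}{\mathcal U}
\newcommand{\CV}{\mathcal V}
\newcommand{\qv}[1]{\langle #1\rangle}

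\title{Strong conformity and exponential discounting in time inconsistent linear quadratic mean field games in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear-quadratic mean-field game in a Hilbert space, with additive noise, in which sophisticated agents use a smooth nonincreasing discount function $h$ and pay a penalty of strength $\la$ for deviating from the population mean. Under exponential discounting, the penalty does not affect the mean. We study its effect for other $h$ as $\la\to\infty$. If the penalty is coercive and the control operator $B$ is onto, then on any finite horizon there is a unique affine closed-loop equilibrium for large $\la$. Its mean converges, at the sharp rate $\la^{-1/2}$, to the optimal trajectory of an exponential discounter with rate $-h'(0)$. For a coercive penalty, a compact semigroup $e^{tA}$ and $h$ not exponential near zero, convergence to this trajectory holds for all cost data if and only if $\ker B^*\cap\CD(A^*)$ is invariant under $e^{tA^*}$. For equations of order $n$ with bounded coefficients and costs on the position, the limit is instead given by an explicit boundary value problem involving $h'(0),\dots,h^{(n)}(0)$, whenever that problem is well posed. In a scalar example with hyperbolic discounting, a penalty that nobody pays turns a cost that is bounded in the horizon into an exponentially large one.
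\end{abstract}

\section{Introduction}
An agent who discounts the future non-exponentially revises her plans as time passes. Since Strotz \cite{Str55}, a sophisticated agent has been modeled by an equilibrium among her successive selves; see \cite{BKM17,Yon17} for the continuous-time theory. In linear-quadratic (LQ) problems, closed-loop equilibria are described by nonlocal Riccati equations. These were solved in Hilbert spaces by Dou and L\"u \cite{DL20} under a monotonicity condition on the weights; see also \cite{CCPW22} for deterministic problems in finite dimensions.

Mean-field games (MFGs) \cite{LL07} add an interaction with a large population. Time-consistent LQ games in Hilbert spaces are treated in \cite{FGG25,LF26}. For time-inconsistent games in finite dimensions, \cite{BWYZ26,WZ26} prove the existence of relaxed equilibria. Recently, Qian \cite{Qia26} combined time inconsistency with a Hilbert state space. In his model the agent pays $\qv{\bar Q(x-\bar Sz),x-\bar Sz}$, where $z$ is the population mean. He obtains a unique solution of the equilibrium system when $-\bar Q\bar S\ge0$ and certain nonsymmetric Riccati equations are uniformly bounded. For time-inconsistent weights, he verifies this bound for short horizons and for weak coupling.

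The sign condition excludes $\bar S=I$, which describes conformity: agents dislike being different from the average. This is a common interaction in applications, for example in \cite{CFS15}. For time-consistent agents and additive noise, conformity reduces the dispersion of the population and leaves its mean unchanged. A sophisticated agent, however, takes into account how her later selves react to her choice, and conformity changes that reaction. It can therefore move the mean even when all agents are identical and the penalty is zero along the equilibrium path. This leads to the question of the present paper: \emph{how does a population of time-inconsistent agents discount the future when conformity is strong?}

We give three answers. Let $h$ be the discount function and $\la$ the strength of the penalty.
\begin{enumerate}
\item For a coercive penalty and a surjective control operator $B$, the mean behaves as $\la\to\infty$ like one time-consistent agent with the short-run discount rate $-h'(0)$. The rest of $h$ is forgotten. Existence and uniqueness for large $\la$, on any finite horizon, are part of the result (Theorem \ref{thm:main}).
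\item For a coercive penalty, a compact semigroup and $h$ not exponential near zero, we find the exact condition on $(A,B)$ for this behavior (Theorems \ref{thm:main} and \ref{thm:nec}). For the heat equation in dimension at most three, it says that the open control region is dense. The measure of the region plays no role.
\item If the agent controls the $n$-th derivative of her position, the coefficients are bounded and the state costs involve only the position, then the limit retains exactly $n$ derivatives of $h$ at zero. This requires the limit problem to be well posed (Theorem \ref{thm:order}).
\end{enumerate}
The effect can be large. With hyperbolic discounting, conformity can make a population move away from a reward (Remark \ref{rem:sign}), and it can raise the cost exponentially in the horizon (Proposition \ref{prop:cost}).

The closest earlier ideas come from economics. In the Euler relation of Harris and Laibson \cite{HL01}, the effective discount factor moves toward the short-run factor as the next self's propensity to consume grows. A similar dependence on the equilibrium feedback appears in the steady states of Karp \cite{Kar07} and Ekeland and Lazrak \cite{EL10}. Barro \cite{Bar99} found observational equivalence with exponential discounting in a growth model with logarithmic utility. Interactions between peers and present bias are studied through other mechanisms in \cite{BBT05,BPW24}. We know of no earlier work on the strong-conformity limit of a time-inconsistent MFG, even in finite dimensions. Compared with \cite{Qia26}, our dynamics and weights are more special, but the coupling has the opposite sign and is arbitrarily large.

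Our proofs replace the two-parameter equilibrium system by a one-parameter system with a single memory term. That term is built from the closed-loop evolution operator and a scalar kernel, which is a continuous-time version of the altruism weights of Saez-Marti and Weibull \cite{SW05}. Large $\la$ makes control cheap relative to deviations, so the closed loop can be estimated by test controls as in the classical cheap-control problem \cite{KS72}.

Section \ref{sec:math} states the model and the results. Section \ref{sec:red} derives the reduced system, and Section \ref{sec:conv} proves the convergence theorems. Section \ref{sec:nec} proves necessity. Section \ref{sec:hyp} treats the scalar example.

\section{Mathematical Formulation and Main Results}\label{sec:math}
\subsection{Notation}
Fix $T>0$ and real separable Hilbert spaces $H$ and $U$. We write $\bS(H)$ for the bounded self-adjoint operators, $\bS^+(H)$ for the nonnegative ones, and $C_s$ for strongly continuous operator-valued functions. The norms of $L^2(0,T)$, $L^1(0,T)$ and $L^\infty(0,T)$ are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$, whatever the target space. Convolution means $(\psi*\chi)(\tau)=\int_0^\tau\psi(\tau-s)\chi(s)ds$. Evolution equations are understood in the mild sense. The constant $c$ may change from line to line. It does not depend on $\la$ or on the data $z_0,f$ introduced below.

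\subsection{Mathematical Formulation}
Let $A$ generate a $C_0$-semigroup on $H$, let $B\in\CL(U;H)$ and $\sigma\in H$, and let $W$ be a real Brownian motion. An agent's state follows
\begin{equation}\label{state}
dX(s)=[AX(s)+Bu(s)]ds+\sigma\,dW(s),\qquad X(t)=x\in H.
\end{equation}
The control belongs to $\CU[t,T]$, the space of square-integrable processes adapted to the increments of $W$ after $t$. Given the population mean $z$, the self at time $t$ has the cost
\begin{equation}\label{cost}
\begin{aligned}
J(t,x;u)=\frac12\EE\Big\{&\int_t^Th(s-t)\big[\qv{QX,X}+2\qv{f,X}+|u|^2+\la\qv{\bar Q(X-z),X-z}\big]ds\\
&+h(T-t)\qv{FX(T),X(T)}\Big\}.
\end{aligned}
\end{equation}
Here $Q,\bar Q,F\in\bS^+(H)$, $f\in L^2(0,T;H)$ and $\la\ge0$. A coercive control weight $R$ is covered by replacing $B$ with $BR^{-1/2}$.

For $\sigma=0$ and $f=0$, this is the model of \cite{Qia26} with $\bar S=I$, a common discount function, and no diffusion or terminal interaction. We use additive noise, as in \cite{FGG25}, because under state-dependent noise the penalty can move the mean of time-consistent agents too.

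\begin{ass}\label{ass}
\begin{itemize}
\item[\rm(A1)] $h\in C^2([0,T])$ is positive and nonincreasing, with $h(0)=1$. We set $\rho:=-h'(0)$.
\item[\rm(A2)] $\bar Q\ge\delta I$ for some $\delta>0$.
\end{itemize}
\end{ass}
Condition (A1) is in force throughout. Condition (A2) is used only where stated.

Let the initial population have mean $z_0$. Consider feedbacks $u=-\Theta X+\Phi$, where $\Theta:[0,T]\to\CL(H;U)$ and $\Theta^*$ are strongly continuous and $\Phi\in C([0,T];U)$. The resulting mean $z$ and \emph{mean control} $v:=-\Theta z+\Phi$ satisfy
\begin{equation}\label{mean}
\dot z=Az+Bv,\qquad z(0)=z_0.
\end{equation}

\begin{definition}
Such a pair $(\Theta,\Phi)$, with its own mean $z$ in \eqref{cost}, is an \emph{equilibrium} if
\[
\liminf_{\e\to0^+}\frac{J(t,x;u^\e)-J(t,x;\hat u)}{\e}\ge0\qquad\text{for all }t\in[0,T),\ x\in H,\ u\in\CU[t,T].
\]
Here $\hat u$ is generated by the feedback, while $u^\e$ equals $u$ on $[t,t+\e)$ and follows the feedback afterwards.
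\end{definition}
Uniqueness always refers to this affine class. We denote the mean control and the mean of an equilibrium by $(v^\la,z^\la)$. For $r\in\rr$, let $(\bar v_r,\bar z_r)$ be the unique minimizer, subject to \eqref{mean}, of the time-consistent cost
\begin{equation}\label{Jr}
\int_0^Te^{-rs}\big[\qv{Qz,z}+2\qv{f,z}+|v|^2\big]ds+e^{-rT}\qv{Fz(T),z(T)}.
\end{equation}
If $h(\tau)=e^{-r\tau}$, then $(v^\la,z^\la)=(\bar v_r,\bar z_r)$ for every $\la$; see the end of Section \ref{sec:red}.

\subsection{Main Results}
The relevant condition on the control system is the following.
\begin{itemize}
\item[(G)] If $\varphi\in\CD(A^*)$ and $B^*\varphi=0$, then $B^*e^{tA^*}\varphi=0$ for all $t\ge0$.
\end{itemize}
Equivalently, $\ker B^*\cap\CD(A^*)$ is invariant under $e^{tA^*}$.

\begin{theorem}\label{thm:main}
Let {\rm(A1)} and {\rm(A2)} hold.
\begin{itemize}
\item[\rm(1)] Suppose that $B$ is onto. There is $\la_0$, independent of $(z_0,f)$, such that for $\la\ge\la_0$ the game has exactly one equilibrium, and
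\begin{equation}\label{rate}
\|v^\la-\bar v_\rho\|+\|z^\la-\bar z_\rho\|_\infty\le c\,\la^{-1/2}(|z_0|+\|f\|).
\end{equation}
\item[\rm(2)] Suppose that {\rm(G)} holds and that $e^{tA}B$ is compact for every $t>0$. The game has exactly one equilibrium for every $\la\ge0$ outside a finite set independent of $(z_0,f)$. Moreover, \eqref{rate} holds with $c\la^{-1/2}$ replaced by a number that is independent of $(z_0,f)$ and tends to zero as $\la\to\infty$.
\end{itemize}
\end{theorem}
The exponent $1/2$ cannot be improved; see Remark \ref{rem:sharp}. The next theorem shows that without (G) no exponential rate describes the limit, already in the simplest case $Q=F=0$. In that case the equilibrium exists and is unique for every $\la$.

\begin{theorem}\label{thm:nec}
Let {\rm(A1)} and {\rm(A2)} hold, with $Q=F=0$ and $B\ne0$. Assume that $h$ is not exponential on any interval $[0,\tau]$, $\tau>0$. Suppose that, for some $r\in\rr$ and along some sequence $\la\to\infty$, one of the following holds:
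\begin{itemize}
\item[\rm(i)] $\|v^\la-\bar v_r\|\to0$ uniformly for $\|f\|\le1$;
\item[\rm(ii)] $e^{tA}$ is compact for $t>0$, and $v^\la\to\bar v_r$ weakly in $L^2(0,T;U)$ for each $f$.
\end{itemize}
Then {\rm(G)} holds and $r=\rho$.
\end{theorem}

\begin{rem}
In finite dimensions, (G) means that the range of $B$ is $A$-invariant. For a controllable pair, it means that $B$ is onto.

In infinite dimensions the domain of $A^*$ matters. Let $A$ be the Dirichlet Laplacian on a smooth bounded connected domain $\mathcal O\subset\rr^d$ with $d\le3$. Let $B$ be multiplication by the indicator of a nonempty open set $\omega\subset\mathcal O$. If $\omega$ is dense, then (G) holds, since functions in $\CD(A^*)$ are continuous. If $\omega$ is not dense, a nonnegative bump function supported outside $\bar\omega$ violates (G), by the strong maximum principle. Thus a dense region of arbitrarily small measure suffices, while $\mathcal O$ minus a small closed ball does not.
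\end{rem}

We next describe what happens when the control acts through higher derivatives. Let $Y\ne\{0\}$ be a separable Hilbert space and let
\[
a(\xi)=\xi^nI+\sum_{k=0}^{n-1}a_k\xi^k,\qquad a_k\in\CL(Y).
\]
We write the equation $a(\partial)y=u$ in the form \eqref{state} on $H=Y^n$, with $U=Y$ and $x=(y,\partial y,\dots,\partial^{n-1}y)$. Let $\Pi_0,\dots,\Pi_{n-1}$ be the coordinate maps and put $\Pi=\Pi_0$. Then
\[
\Pi_kA=\Pi_{k+1}\quad(k<n-1),\qquad \Pi_{n-1}A=-\sum_ka_k\Pi_k,\qquad B=\Pi_{n-1}^*.
\]
We assume that the state costs involve only the position:
\begin{equation}\label{pos}
Q=\Pi^*Q_0\Pi,\quad F=\Pi^*F_0\Pi,\quad f=\Pi^*f_0,\quad \bar Q=\Pi^*\bar Q_0\Pi,\qquad\bar Q_0\ge\delta I.
\end{equation}
Define the monic polynomial
\begin{equation}\label{ah}
a_h(\xi):=\sum_{j=0}^n\frac{(-1)^jh^{(j)}(0)}{j!}\,a^{(j)}(\xi),
\end{equation}
and let $a_h(\partial)^\dagger$ be the formal adjoint of $a_h(\partial)$. The limit problem, for $y,v\in W^{n,2}(0,T;Y)$, is
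\begin{equation}\label{bvp}
\begin{cases}
a(\partial)y=v,&(y,\dots,\partial^{n-1}y)(0)=z_0,\\
a_h(\partial)^\dagger v+Q_0y+f_0=0,&\partial^kv(T)=0\quad(0\le k\le n-2),\\
(-\partial)^{n-1}v(T)+F_0y(T)=0.
\end{cases}
\end{equation}
We call \eqref{bvp} \emph{well posed} if it has exactly one solution for all $z_0$ and $f_0$, also when an arbitrary vector of $Y$ is placed on the right of its last line.

This holds for every $T$ if $Q_0=F_0=0$, since the two equations can then be solved in turn. If $\dim Y<\infty$, it holds for all $T$ outside a discrete set. Indeed, the determinant of the shooting problem is entire in $T$ and nonzero at $T=0$.

\begin{theorem}\label{thm:order}
In this setting, assume {\rm(A1)}, $h\in C^{2n}([0,T])$ and \eqref{pos}. Suppose that \eqref{bvp} is well posed, with solution $(y,v)$. There is $\la_0$, independent of $(z_0,f)$, such that for $\la\ge\la_0$ the game has exactly one equilibrium, and
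\[
\|v^\la-v\|+\|z^\la-(y,\dots,\partial^{n-1}y)\|_\infty\le c\,\la^{-1/(2n)}(|z_0|+\|f\|).
\]
If $Q_0=F_0=0$, the map $f_0\mapsto v$ determines $h'(0),\dots,h^{(n)}(0)$. It coincides with $f_0\mapsto\bar v_r$ if and only if $h^{(j)}(0)=(-r)^j$ for $1\le j\le n$.
\end{theorem}

\begin{rem}\label{rem:sign}
If $h(\tau)=\int e^{-r\tau}\mu(dr)$, then $a_h(\xi)=\int a(\xi+r)\mu(dr)$. So the population averages the differential operator over the discount rates.

For example, let $Y=\rr$, $a(\xi)=\xi^2$, $h(\tau)=1/(1+\tau)$ and $Q_0=F_0=0$. Then $a_h(\xi)=\xi^2+2\xi+2$. The mean controls for $\la=0$ (see Lemma \ref{lem:foc}) and in the limit are, respectively,
\[
-\int_t^T\frac{s-t}{1+s-t}f_0(s)ds\qquad\text{and}\qquad-\int_t^Te^{-(s-t)}\sin(s-t)f_0(s)ds.
\]
Take $T=6$, $z_0=0$ and $f_0=-\mathbf 1_{[5,6]}$, which rewards being far to the right near the end. Without conformity, the population accelerates to the right. In the limit it accelerates to the left throughout $[0,1]$. Hence its mean position at time $1$ is negative for all large $\la$.
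\end{rem}

Our last result holds at an explicit finite strength and for all horizons.

\begin{prop}\label{prop:cost}
Let $H=U=\rr$, $A=1/2$, $B=\bar Q=1$, $Q=1/16$, $F=f=\sigma=0$ and $h(\tau)=1/(1+\tau)$. Let all agents start at $1$. For all $T>0$ and $\la\ge0$ there is exactly one equilibrium, and the conformity penalty vanishes along it. The equilibrium cost of the initial self satisfies
\[
J(0,1;\hat u)\le\frac{17}{32}\quad\text{if }\la=0,\qquad\qquad J(0,1;\hat u)\ge\frac{3(e^{T/3}-1)}{32(1+T)}\quad\text{if }\la\ge64.
\]
\end{prop}

We do not identify the limit for a coercive penalty when (G) fails, and we do not treat multiplicative noise.

\section{Reduction of the Equilibrium System}\label{sec:red}
\subsection{The Equilibrium Condition and the Riccati Equation}
Put $Q_\la:=Q+\la\bar Q$. Given $\Theta$, let $\Psi(s,t)$ be the evolution operator of $A-B\Theta$. Both $\Psi$ and $\Psi^*$ are strongly continuous. Define
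\begin{align}
P(t)&:=\int_t^Th(s-t)\Psi(s,t)^*[Q_\la+\Theta^*\Theta](s)\Psi(s,t)ds+h(T-t)\Psi(T,t)^*F\Psi(T,t),\label{P}\\
p(t)&:=\int_t^Th(s-t)\Psi(s,t)^*[Qz+f-\Theta^*v](s)ds+h(T-t)\Psi(T,t)^*Fz(T).\label{p}
\end{align}

\begin{lem}\label{lem:foc}
The pair $(\Theta,\Phi)$ is an equilibrium if and only if $\Theta=B^*P$ and $v=-B^*p$.
\end{lem}
\begin{proof}
Fix $(t,x)$ and let $(\hat X,\hat u)$ be the closed-loop pair. Write $u^\e=-\Theta X^\e+\Phi+\nu$, so that $\nu=0$ after $t+\e$. Then $X^\e-\hat X=y$ and $u^\e-\hat u=\nu-\Theta y$, where $y(s)=\int_t^s\Psi(s,r)B\nu(r)dr$. Since $\sup|y|^2=O(\e)\int|\nu|^2$, expanding the cost gives
\[
J(t,x;u^\e)-J(t,x;\hat u)=\EE\int_t^{t+\e}\qv{g,\nu}dr+\big(\tfrac12+O(\e)\big)\EE\int_t^{t+\e}|\nu|^2dr,
\]
where, with $\EE_r$ denoting conditional expectation,
\[
\begin{aligned}
g(r)=h(r-t)\hat u(r)+B^*\EE_r\Big\{&\int_r^Th(s-t)\Psi(s,r)^*\big[Q\hat X+f+\la\bar Q(\hat X-z)-\Theta^*\hat u\big]ds\\
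&+h(T-t)\Psi(T,r)^*F\hat X(T)\Big\}.
\end{aligned}
\]
We have $\hat u=v-\Theta(\hat X-z)$ and $\EE_r\hat X(s)=z(s)+\Psi(s,r)[\hat X(r)-z(r)]$. Hence $g$ is mean-square continuous, and
\[
g(t)=v(t)+B^*p(t)+[B^*P(t)-\Theta(t)](x-z(t)).
\]
If $g(t)=0$, then for small $\e$ the difference of costs is at least $-\EE\int_t^{t+\e}|g|^2dr=o(\e)$. If $g(t)\ne0$, let $u$ be the control generated by $\nu\equiv-g(t)$. The difference quotient then tends to $-|g(t)|^2/2<0$. Since $x$ is arbitrary, the lemma follows.
\end{proof}

Equation \eqref{P} with $\Theta=B^*P$ is the equilibrium Riccati equation. Its solvability is known \cite{DL20}. We include the short argument because we need the identity on which it rests. For $\beta\in\rr$, let $Z_\beta(t)$ be the right side of \eqref{P} with $h$ replaced by $h'+\beta h$.

\begin{lem}\label{lem:ric}
For every $\la\ge0$, the equilibrium Riccati equation has a unique solution $P\in C_s([0,T];\bS^+(H))$. It is real analytic in $\la\in[0,\infty)$ for the supremum norm. If $\dot x=Ax+Bu+\zeta$ with $u,\zeta\in L^2$, then $\qv{Px,x}$ is absolutely continuous and
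\begin{equation}\label{id}
-\frac{d}{ds}\qv{Px,x}+\beta\qv{Px,x}=\qv{(Q_\la+Z_\beta)x,x}+|u|^2-|u+\Theta x|^2-2\qv{Px,\zeta}.
\end{equation}
In particular, if $\zeta=0$, then
\begin{equation}\label{comp}
\qv{P(t)x(t),x(t)}\le\int_t^T\big[\qv{Q_\la x,x}+|u|^2\big]ds+\qv{Fx(T),x(T)}.
\end{equation}
\end{lem}
\begin{proof}
Suppose that $P$ is a solution on $[t_0,T]$. It is nonnegative by \eqref{P}. The map $s\mapsto\Psi(r,s)x(s)$ is absolutely continuous, with derivative $\Psi(r,s)[B(u+\Theta x)+\zeta](s)$. Inserting $x(s)$ in \eqref{P} and differentiating gives
\[
\frac{d}{ds}\qv{Px,x}=-\qv{(Q_\la+\Theta^*\Theta+Z_0)x,x}+2\qv{Px,B(u+\Theta x)+\zeta}.
\]
Since $B^*P=\Theta$ and $Z_\beta=Z_0+\beta P$, this is \eqref{id}. As $h'\le0$, we have $Z_0\le0$, and \eqref{comp} follows. Taking $u=0$ gives $|P|\le c(1+\la)$, with $c$ independent of $t_0$.

Let $\CR(\la,P)$ be the right side of \eqref{P} with $\Theta=B^*P$. By the Dyson series for $\Psi$, the map $\CR$ is real analytic on $\rr\times C_s([0,T];\bS(H))$. On each bounded set there is a constant $K$ such that
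\begin{equation}\label{lip}
|\CR(\la,P)(t)-\CR(\la,\tilde P)(t)|\le K\int_t^T|P(s)-\tilde P(s)|ds.
\end{equation}
Gronwall's inequality gives uniqueness. The contraction principle extends a solution to the left by a step that depends only on $\la$ and the a priori bound, so the solution is global. Finally, \eqref{lip} makes the derivative $D_P\CR$ quasinilpotent. The analytic implicit function theorem therefore applies at each $\la\ge0$.
\end{proof}

From now on $\Theta=B^*P$, and $\Psi$ is the corresponding evolution operator. They depend on $\la$ but not on $(z_0,f)$.

\subsection{A Forward-Backward System with Memory}
For a scalar kernel $\psi$ and $r\in\rr$, set
\[
(\CV_\psi y)(s):=\int_0^s\psi(s-t)\Psi(s,t)y(t)dt,\qquad(\CS_ry)(s):=\int_0^se^{(s-t)(A-r)}y(t)dt,\qquad\CM_r:=\CS_rB.
\]
The function $\CV_1y$ solves $\dot\xi=(A-B\Theta)\xi+y$ with $\xi(0)=0$. The evolution property of $\Psi$ gives
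\begin{equation}\label{alg}
\CV_\psi\CV_\chi=\CV_{\psi*\chi}.
\end{equation}
Let $\kappa\in C([0,T])$ solve the Volterra equation $\kappa+h'*\kappa=h''+\rho h'$. Integrating once, we get
\begin{equation}\label{kappa}
h'=-\rho h+\kappa*h.
\end{equation}
Thus $\kappa$ vanishes on $[0,\tau]$ exactly when $h$ is exponential there. For $w\in L^2(0,T;U)$, let $\CK_\la w$ be the unique continuous solution of the Volterra equation
\begin{equation}\label{K}
\dot y=(A-\rho)y+\CV_\kappa y+Bw,\qquad y(0)=0.
\end{equation}

\begin{prop}\label{prop:red}
For each $w\in L^2(0,T;U)$ there is a unique $\nu\in L^2(0,T;U)$ such that
\begin{equation}\label{nu}
\nu-\Theta\CV_hB\nu=w,\qquad\text{and then}\qquad\CK_\la w=\CV_hB\nu.
\end{equation}
Equilibria correspond bijectively to the controls $v\in L^2(0,T;U)$ that satisfy
\begin{equation}\label{weak}
\int_0^T\big[\qv{v,w}+\qv{Qz+f,\CK w}\big]ds+\qv{Fz(T),(\CK w)(T)}=0\qquad\text{for all }w,
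\end{equation}
with $\CK=\CK_\la$ and $z$ given by \eqref{mean}. Equivalently, $v=-B^*q$, where
\begin{equation}\label{euler}
-\dot q(t)=(A-\rho)^*q(t)+Qz(t)+f(t)+\int_t^T\kappa(s-t)\Psi(s,t)^*q(s)ds,\qquad q(T)=Fz(T).
\end{equation}
\end{prop}
\begin{proof}
The equation for $\nu$ is a Volterra equation with a bounded kernel. So $\nu\mapsto w$ is a bijection of $L^2(0,T;U)$. Put $y=\CV_hB\nu$. From $h=1+1*h'$, \eqref{alg} and \eqref{kappa}, we obtain
\[
y=\CV_1\big(B\nu-\rho y+\CV_\kappa y\big).
\]
Since $\nu-\Theta y=w$, this is \eqref{K}.

By Fubini's theorem and \eqref{p},
\[
\int_0^T\qv{v+B^*p,\nu}dt=\int_0^T\big[\qv{v,\nu-\Theta y}+\qv{Qz+f,y}\big]ds+\qv{Fz(T),y(T)}.
\]
Hence \eqref{weak} is equivalent to $v=-B^*p$. Such a $v$ is continuous, and Lemma \ref{lem:foc} applies with $\Phi=v+\Theta z$. Lastly, pairing the backward Volterra equation \eqref{euler} with \eqref{K} shows that the left side of \eqref{weak} equals $\int_0^T\qv{v+B^*q,w}ds$.
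\end{proof}

For any bounded operator $\CK:L^2(0,T;U)\to C([0,T];H)$, equation \eqref{weak} has the form $\CT(\CK)v=b(\CK)$ in $L^2(0,T;U)$. Both $\CT(\CK)-I$ and $b(\CK)$ are linear in $\CK$, and
\[
|\CT(\CK)-I|\le c|\CK|,\qquad\|b(\CK)\|\le c|\CK|(|z_0|+\|f\|).
\]
A Neumann series gives the following.

\begin{lem}\label{lem:stab}
Suppose that $\CT(\CK)$ is invertible, and let $(v,z)$ solve \eqref{weak}. If $|\tilde\CK-\CK|$ is small enough, then $\CT(\tilde\CK)$ is invertible, and the corresponding solution satisfies
\[
\|\tilde v-v\|+\|\tilde z-z\|_\infty\le c|\tilde\CK-\CK|(|z_0|+\|f\|).
\]
\end{lem}

We have $\CM_r(e^{-r\cdot}w)=e^{-r\cdot}\CM_0w$. Therefore \eqref{weak} with $\CK=\CM_r$ is the Euler equation of \eqref{Jr}. Its solution is $\bar v_r$, and $\CT(\CM_r)$ is invertible by the Lax--Milgram theorem. If $h$ is exponential, then $\kappa=0$ and $\CK_\la=\CM_\rho$, so conformity does not affect the mean. If $Q=F=0$, then $\CT(\CK_\la)=I$ and $v^\la=-\CK_\la^*f$, with the adjoint taken in $L^2$.

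\section{Convergence Results}\label{sec:conv}
\subsection{Estimates for the Closed Loop}
Let $\la\ge1$ and $\omega_\la(t,x):=\big(\int_t^T|\Psi(s,t)x|^2ds\big)^{1/2}$. Under (A2), \eqref{P} and the bound $|P|\le c\la$ give
\begin{equation}\label{omega}
\omega_\la(t,x)^2\le c\la^{-1}\qv{P(t)x,x}\le c|x|^2.
\end{equation}
The Cauchy--Schwarz and Minkowski inequalities then yield
\begin{equation}\label{Vbd}
\int_0^s|\CV_\psi y|\,dr\le\|\psi\|\int_0^s\omega_\la(t,y(t))dt\le c\|\psi\|\int_0^s|y|dt,\qquad\|\CV_\psi y\|\le c\|\psi\|_\infty\|y\|_1.
\end{equation}
The difference $d=\CK_\la w-\CM_\rho w$ solves $d=\CS_\rho\CV_\kappa d+\CS_\rho\CV_\kappa\CM_\rho w$. By \eqref{Vbd} and Gronwall's inequality,
\begin{equation}\label{Kdiff}
\|\CK_\la w-\CM_\rho w\|_\infty\le c\|\CV_\kappa\CM_\rho w\|_1.
\end{equation}
In particular, under (A2) the operators $\CK_\la$, $\la\ge1$, are uniformly bounded.

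\begin{lem}\label{lem:decay}
Consider either of the following cases.
\begin{itemize}
\item[\rm(a)] {\rm(A2)} holds and $B$ is onto. Put $n=1$, $\Pi=I$ and $|x|_\e=|x|$.
\item[\rm(b)] The system has order $n$ and \eqref{pos} holds. Put $|x|_\e=\sum_{k<n}\e^k|\Pi_kx|$.
\end{itemize}
Let $\e=\la^{-1/(2n)}$. There is $\alpha>0$ such that, for all large $\la$,
\[
|\Psi(s,t)x|_\e\le c\,e^{-\alpha(s-t)/\e}|x|_\e,\qquad0\le t\le s\le T.
\]
\end{lem}
\begin{proof}
For a solution of $\dot x=Ax+Bu$, let
\[
m(s,r):=\e^{-1}\int_s^r\big(|\Pi x|^2+\e^{2n}|u|^2\big)d\tau.
\]

\textbf{Step 1.} For small $\e$, every such solution satisfies
\begin{equation}\label{obs}
|x(r)|_\e^2\le c\big(|x(s)|_\e^2+m(s,r)\big)\quad(s\le r\le s+\e),\qquad|x(s+\e)|_\e^2\le c\,m(s,s+\e).
\end{equation}
In case (a), the first inequality follows from variation of constants. The second follows by averaging the first over the starting time.

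In case (b), the function $\tilde y(\tau)=\Pi x(s+\e\tau)$ solves
\[
\partial^n\tilde y+\sum_{k<n}\e^{n-k}a_k\partial^k\tilde y=\e^nu(s+\e\tau).
\]
Gronwall's inequality gives the first estimate. For the second, use
\[
\|\tilde y\|_{W^{n,2}(0,1)}\le c\big(\|\tilde y\|_{L^2(0,1)}+\|\partial^n\tilde y\|_{L^2(0,1)}\big),
\]
absorb the lower-order terms for small $\e$, and apply the Sobolev embedding.

\textbf{Step 2.} We show that $\qv{P(s)x,x}\le c\la\e|x|_\e^2$. Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

In case (a), the path $r\mapsto\chi((r-s)/\e)e^{(r-s)A}x$ is produced by the control $\e^{-1}\chi'((r-s)/\e)B^{-1}e^{(r-s)A}x$, where $B^{-1}$ is a bounded right inverse. In case (b), take the position and control
\[
y(r)=\chi\Big(\frac{r-s}{\e}\Big)\sum_{k<n}\frac{(r-s)^k}{k!}\Pi_kx,\qquad u=a(\partial)y.
\]
In both cases the position is bounded by $c|x|_\e$, the control is bounded by $c\e^{-n}|x|_\e$, and both vanish after $s+\e$. Since $\la\e=\e^{1-2n}\ge1$, the claim follows from \eqref{comp}.

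\textbf{Step 3.} Let $x(s)=\Psi(s,t)x(t)$ and $u=-\Theta x$. By \eqref{P} and Step 2, $m(s,T)\le c|x(s)|_\e^2$ for all $s\in[t,T]$. With \eqref{obs}, this gives
\[
m(s+\e,T)\le c\,[m(s,T)-m(s+\e,T)].
\]
So $m(\cdot,T)$ decreases by a fixed factor over each step of length $\e$. The second inequality in \eqref{obs} now proves the lemma for $s\ge t+\e$, and the first proves it for $s\le t+\e$.
\end{proof}

Let $H_c$ be the closed span of $\{e^{tA}Bu:t\ge0,\ u\in U\}$.

\begin{lem}\label{lem:G}
Under {\rm(A2)} and {\rm(G)}, $\omega_\la(t,x)\to0$ as $\la\to\infty$ for all $t<T$ and $x\in H_c$. Consequently, $\|\CK_\la w-\CM_\rho w\|_\infty\to0$ for each $w$.
\end{lem}
\begin{proof}
Let $g\in L^2(t,T;H)$ be orthogonal to all controlled trajectories that start from $0$ at time $t$. Then $q(s):=\int_s^Te^{(r-s)A^*}g(r)dr$ satisfies $B^*q=0$ on $[t,T]$.

For $\chi\in C_c^\infty(t,T)$, put $\varphi=\int\chi q\,ds$. The weak form of $-\dot q=A^*q+g$ shows that $\varphi\in\CD(A^*)$, with $A^*\varphi=\int(\chi'q-\chi g)ds$. Also $B^*\varphi=0$, so (G) gives $\varphi\perp H_c$. As $\chi$ is arbitrary and $q$ is continuous, $\qv{q(t),x}=0$. This says that $g$ is orthogonal to $e^{(\cdot-t)A}x$.

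The free trajectory from $x$ therefore lies in the $L^2$-closure of the controlled trajectories from $0$. Hence some controlled trajectory from $x$ has arbitrarily small $L^2$-norm. Insert it in \eqref{comp}, divide by $\la$, and let $\la\to\infty$. We get $\la^{-1}\qv{P(t)x,x}\to0$, and \eqref{omega} gives the first claim.

The function $\CM_\rho w$ takes values in $H_c$. The second claim thus follows from \eqref{Vbd}, \eqref{Kdiff} and dominated convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
If $B$ is onto, Lemma \ref{lem:decay} gives $\|\CV_\kappa y\|_\infty\le c\la^{-1/2}\|y\|_\infty$. Then $|\CK_\la-\CM_\rho|\le c\la^{-1/2}$ by \eqref{Kdiff}. Part (1) follows from Proposition \ref{prop:red} and Lemma \ref{lem:stab}.

For part (2), the kernel $t\mapsto e^{tA}B$ is bounded, compact-valued and norm continuous on $(0,T]$. It is therefore a limit in $L^2(0,T;\CL(U;H))$ of finite sums of continuous scalar functions times finite-rank operators. Hence each $\CM_r:L^2(0,T;U)\to C([0,T];H)$ is compact.

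The seminorms $y\mapsto\int_0^T\omega_\la(t,y(t))dt$ on $C([0,T];H_c)$ are uniformly bounded, and they tend to zero pointwise by Lemma \ref{lem:G}. So they tend to zero uniformly on compact sets. By \eqref{Vbd} and \eqref{Kdiff}, $|\CK_\la-\CM_\rho|\to0$. Lemma \ref{lem:stab} gives the convergence, as well as the invertibility of $\CT(\CK_\la)$ for large $\la$.

Finally, $\CT(\CK_\la)-I$ is compact, because it factors through $\CM_0$. It is real analytic in $\la\in[0,\infty)$, by Lemma \ref{lem:ric} and \eqref{K}. By the analytic Fredholm theorem, the values of $\la$ at which $\CT(\CK_\la)$ is not invertible have no accumulation point in $[0,\infty)$. They are bounded, so there are finitely many. \qed

\subsection{Proof of Theorem \ref{thm:order}}
Let $\CG w=G*w$ be the solution of $a_h(\partial)y=w$ with zero initial data. The kernel $G$ is smooth, with $G^{(k)}(0)=0$ for $k\le n-2$ and $G^{(n-1)}(0)=I$. Put $\e=\la^{-1/(2n)}$. The main task is to prove that, for large $\la$,
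\begin{equation}\label{goal}
\|\Pi\CK_\la w-\CG w\|_\infty\le c\e\|w\|.
\end{equation}

\textbf{Step 1 (An exact equation).} Fix $w$ and take $\nu$ from \eqref{nu}. Define
\[
\eta:=\CV_1B\nu,\qquad X_j:=\CV_{h^{(j)}}B\nu,\qquad y_j:=\Pi X_j\qquad(0\le j\le2n).
\]
Then $X_0=\CK_\la w$ and $\Pi_k\eta=\partial^k\Pi\eta$. For $j<2n$, the relation $h^{(j)}=h^{(j)}(0)+1*h^{(j+1)}$ and \eqref{alg} give
\begin{align}
X_j&=h^{(j)}(0)\eta+\CV_{h^{(j+1)}}\eta,\label{X1}\\
\dot X_j&=AX_j+X_{j+1}+B\big[h^{(j)}(0)\nu-\Theta X_j\big].\label{X2}
\end{align}
The first $n-1$ components of \eqref{X2} read $\partial\Pi_kX_j=\Pi_{k+1}X_j+\Pi_kX_{j+1}$. By induction, for $j\le n$ and $k<n$,
\begin{equation}\label{binom}
\partial^ky_j=\sum_{l=0}^k\binom kl\Pi_lX_{j+k-l},\qquad\Pi_kX_j=\sum_{l=0}^k(-1)^l\binom kl\partial^{k-l}y_{j+l}.
\end{equation}
In particular, $y_0,\dots,y_n$ and $\Pi\eta$ belong to
\[
\mathcal W:=\{y\in W^{n,2}(0,T;Y):\partial^ky(0)=0\text{ for }k<n\}.
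\]
For $j=0$, the bracket in \eqref{X2} equals $w$. Substituting \eqref{binom} in the last component of that equation gives
\[
\sum_{j=0}^n\frac{(-1)^j}{j!}a^{(j)}(\partial)y_j=w.
\]
With $e_j:=y_j-h^{(j)}(0)\Pi\eta$, the definition \eqref{ah} turns this into
\begin{equation}\label{exact}
\Pi\eta=\CG w-\sum_{j=0}^n\frac{(-1)^j}{j!}\,\CG\,a^{(j)}(\partial)e_j.
\end{equation}

\textbf{Step 2 (The remainder).} On $\mathcal W$, use the norm $N(y):=\sum_{k<n}\e^k\|\partial^ky\|_\infty$. Lemma \ref{lem:decay} and \eqref{X1} give, for $j<2n$,
\[
\sup_s|X_j(s)-h^{(j)}(0)\eta(s)|_\e\le c\e N(\Pi\eta),\qquad\sup_s|X_j(s)|_\e\le cN(\Pi\eta).
\]
By \eqref{binom},
\[
\e^k\partial^ke_j=\e^k\Pi_k\big[X_j-h^{(j)}(0)\eta\big]+\sum_{l<k}\binom kl\e^{k-l}\,\e^l\Pi_lX_{j+k-l}.
\]
Hence $N(e_j)\le c\e N(\Pi\eta)$ for $j\le n$.

For $y\in\mathcal W$, integration by parts gives $\CG\partial^my=G^{(m)}*y$ for $m<n$, and $\CG\partial^ny=y+G^{(n)}*y$. On $\mathcal W$, these convolutions commute with $\partial^k$ for $k<n$. Therefore each operator $\CG a^{(j)}(\partial)$ is bounded for the norm $N$, uniformly in $\e$. Now \eqref{exact} implies
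\[
N(\Pi\eta-\CG w)\le c\e N(\Pi\eta).
\]
Since $N(\CG w)\le c\|w\|$, we get $N(\Pi\eta)\le c\|w\|$ for small $\e$. As $\Pi\CK_\la w=\Pi\eta+e_0$, this proves \eqref{goal}.

\textbf{Step 3 (The limit problem).} By \eqref{pos}, replacing $\CK_\la$ with $\Pi^*\Pi\CK_\la$ does not change \eqref{weak}. With $\CK=\Pi^*\CG$ and $y=\Pi z$, that equation becomes
\[
\int_0^T\big[\qv{v,a_h(\partial)g}+\qv{Q_0y+f_0,g}\big]ds+\qv{F_0y(T),g(T)}=0\qquad\text{for all }g\in\mathcal W.
\]
This is the weak form of the equation and terminal conditions for $v$ in \eqref{bvp}.

Given $v_1\in L^2(0,T;Y)$, put $y_1=\Pi\CM_0v_1$. The equation $\CT(\Pi^*\CG)v=v_1$ is problem \eqref{bvp} for $v-v_1$, with $z_0=0$, $f_0=Q_0y_1$, and $-F_0y_1(T)$ on the right of the last line. So $\CT(\Pi^*\CG)$ is invertible. Existence, uniqueness and the error estimate follow from \eqref{goal}, Proposition \ref{prop:red} and Lemma \ref{lem:stab}.

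If $Q_0=F_0=0$, then $v=-\CG^*f_0$, so the map $f_0\mapsto v$ determines $a_h$. The polynomial $a^{(j)}$ has degree $n-j$, and its leading coefficient is a nonzero multiple of $I$. Thus $a_h$ determines $h'(0),\dots,h^{(n)}(0)$ one after another. Finally, $\Pi\CM_r$ is the solution operator of $a(\partial+r)$. By Taylor's formula, $a(\xi+r)$ is \eqref{ah} with $h^{(j)}(0)$ replaced by $(-r)^j$. This proves the last assertion. \qed

\section{Necessity of the Invariance Condition}\label{sec:nec}
The feedback $\Theta$ need not stay bounded as $\la\to\infty$. The following estimate nevertheless controls the closed-loop response by the uncontrolled response, uniformly in $\la$.

\begin{lem}\label{lem:interp}
Let {\rm(A2)} hold, with $F=0$ and $\la\ge1$. Then $\|\CV_1\zeta\|^2\le c\|\CS_0\zeta\|\,\|\zeta\|$ for all $\zeta\in L^2(0,T;H)$.
\end{lem}
\begin{proof}
Take $\beta=\max(-h'/h)$. Then $0\le h'+\beta h\le\beta h$, so $0\le Z_\beta\le\beta P\le c\la I$. Put $\xi=\CV_1\zeta$, $\eta=\CS_0\zeta$ and $d=\xi-\eta$. We have $\dot d=Ad+Bu$ with $u=-\Theta\xi$, and $u+\Theta d=-\Theta\eta$.

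Multiply \eqref{id} by $e^{-\beta s}$ and integrate, first along $d$ and then along $\eta$, which has zero control and forcing $\zeta$. The boundary terms vanish, because $d(0)=\eta(0)=0$ and $P(T)=0$. We obtain
\[
\begin{aligned}
\int_0^Te^{-\beta s}\big[\qv{(Q_\la+Z_\beta)d,d}+|u|^2\big]ds&=\int_0^Te^{-\beta s}|\Theta\eta|^2ds\\
&=\int_0^Te^{-\beta s}\big[\qv{(Q_\la+Z_\beta)\eta,\eta}-2\qv{P\eta,\zeta}\big]ds.
\end{aligned}
\]
Dividing by $\la$ gives $\|d\|^2\le c(\|\eta\|^2+\|\eta\|\|\zeta\|)$. Since $\|\eta\|\le c\|\zeta\|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
All limits are taken along the given sequence. Fix $w$ and put
\[
y_\la=\CK_\la w,\qquad y=\CM_rw,\qquad\zeta_\la=\CV_\kappa y_\la+(r-\rho)y_\la.
\]
By \eqref{K}, $y_\la-y=\CS_r\zeta_\la$. By \eqref{Vbd} and \eqref{Kdiff}, both $y_\la$ and $\zeta_\la$ are bounded in $L^2$.

\textbf{Step 1.} Recall that $v^\la=-\CK_\la^*f$ and $\bar v_r=-\CM_r^*f$. Under (i), duality gives $\|y_\la-y\|\to0$. Under (ii), it gives weak convergence. In that case $\CS_r$ is compact, by the argument used for $\CM_r$ in the proof of Theorem \ref{thm:main}, so the convergence is again strong. Thus
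\[
\CS_0\zeta_\la=(I+r\CS_0)(y_\la-y)\to0\qquad\text{in }L^2.
\]
Lemma \ref{lem:interp} and \eqref{alg} now give
\begin{equation}\label{psi}
\|\CV_\psi y_\la\|=\|\CV_1\zeta_\la\|\to0,\qquad\text{where }\psi:=1*\kappa+r-\rho.
\end{equation}

\textbf{Step 2.} The function $\psi$ does not vanish identically on any $[0,\tau]$, since otherwise $\kappa$ would vanish there. We use Titchmarsh's convolution theorem \cite{Tit26}: if $\psi,g\in L^1(0,T)$ and $\psi*g=0$ a.e.\ on $(0,T)$, then $\psi=0$ a.e.\ on $(0,\tau_1)$ and $g=0$ a.e.\ on $(0,\tau_2)$ for some $\tau_1,\tau_2\geq 0$ with $\tau_1+\tau_2\ge T$.

If $g\in L^2(0,T)$ is orthogonal to $\chi*\psi$ for every continuous $\chi$, then $\psi*g(T-\cdot)=0$, and so $g=0$. Hence the functions $\chi*\psi$ are dense in $L^2(0,T)$. By \eqref{alg} and \eqref{Vbd},
\[
\|\CV_1y_\la\|_1\le c\|\chi\|\,\|\CV_\psi y_\la\|_1+c\|1-\chi*\psi\|\,\|y_\la\|_1.
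\]
Together with \eqref{psi} and the density just proved, this shows that $\|\CV_1y_\la\|_1\to0$.

\textbf{Step 3.} Let $\varphi\in\CD(A^*)\cap\ker B^*$. The feedback term disappears when we test the equation of $\CV_1y_\la$ against $\varphi$:
\[
\qv{(\CV_1y_\la)(s),\varphi}=\int_0^s\big[\qv{\CV_1y_\la,A^*\varphi}+\qv{y_\la,\varphi}\big]dt.
\]
In the limit we find $\qv{\CM_rw,\varphi}\equiv0$. Since $w$ is arbitrary, $B^*e^{tA^*}\varphi=0$ for $t\in[0,T]$. So $\CD(A^*)\cap\ker B^*$ is invariant under $e^{tA^*}$ for $t\le T$, and therefore for all $t\ge0$. This is (G).

Lemma \ref{lem:G} then gives $y_\la\to\CM_\rho w$. Hence $\CM_r=\CM_\rho$, which forces $r=\rho$ because $B\ne0$.
\end{proof}

\section{The Cost of Conformity under Hyperbolic Discounting}\label{sec:hyp}
In this section $h(\tau)=1/(1+\tau)$, so $\rho=1$ and $h'=-h^2$. Add $h(\tau)$ times the equation $h*\kappa=h'+h$ to the equation $\kappa+h'*\kappa=h''+h'$. The result is
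\[
\kappa(\tau)=h(\tau)^3+\int_0^\tau h(s)[h(s)-h(\tau)]\kappa(\tau-s)ds.
\]
The kernel is nonnegative, and its integral is at most $\int_0^\tau h^2ds=1-h(\tau)$. Picard iteration therefore gives
\begin{equation}\label{kbd}
h^3\le\kappa\le1.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
Put $\tau=T-t$, $\tilde z(\tau)=e^{-t/2}z(t)$ and $\tilde q(\tau)=e^{-t/2}q(t)$. Equations \eqref{mean} and \eqref{euler} become
\begin{equation}\label{sc}
\tilde z'=\tilde q,\qquad\tilde q'(\tau)=\frac{\tilde z(\tau)}{16}+\int_0^\tau k(\tau,\theta)\tilde q(\theta)d\theta,\qquad\tilde q(0)=0,\quad\tilde z(T)=1,
\end{equation}
where
\[
k(\tau,\theta)=\kappa(\tau-\theta)e^{(\tau-\theta)/2}\Psi(T-\theta,T-\tau)\ge0.
\]
Without its last condition, \eqref{sc} is a linear Volterra system whose solution is determined by $\tilde z(0)$. If $\tilde z(0)>0$, then $\tilde z$ is positive and both $\tilde z$ and $\tilde q$ are nondecreasing. So exactly one value of $\tilde z(0)$ gives $\tilde z(T)=1$. This proves existence and uniqueness. Every agent follows the path $z$, so the penalty vanishes.

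For $\la=0$, Lemma \ref{lem:foc} shows that the equilibrium has $\Phi=0$. Its cost is $P(0)/2$. Applying \eqref{comp} to $x(s)=e^{-s/2}$ and $u=-x$ gives $P(0)\le17/16$.

Now let $\ell:=\sqrt\la\ge8$. Since $h'+h\ge0$, we have $Z_1\ge0$. Identity \eqref{id} with $\beta=1$ then gives $-\dot P\ge\ell^2-P^2$, with $P(T)=0$. Hence $P(t)\ge\ell\tanh(\ell(T-t))$. Using \eqref{kbd}, we obtain
\[
\int_0^\tau k(\tau,\theta)d\theta\le\frac1{\cosh\ell\tau}\int_0^\tau e^{\tau-\theta}\cosh\ell\theta\,d\theta\le\frac{\tanh\ell\tau}{\ell-1}\le\frac17.
\]
The middle inequality holds because $\sinh(\ell\tau)/(\ell-1)$ is a supersolution of $I'=I+\cosh\ell\tau$, $I(0)=0$.

As $\tilde q$ is nondecreasing, the ratio $\mu=\tilde q/\tilde z$ satisfies
\[
\mu'\le\frac1{16}+\frac\mu7-\mu^2,\qquad\mu(0)=0.
\]
The right side equals $-1/1008$ at $\mu=1/3$, so $\mu\le1/3$. Thus $\dot z/z=1/2-\mu\ge1/6$ and $z(t)\ge e^{t/6}$. Finally,
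\[
J(0,1;\hat u)\ge\frac1{32(1+T)}\int_0^Tz(t)^2dt\ge\frac{3(e^{T/3}-1)}{32(1+T)}.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:sharp}
Take the same example with $Q=0$ and $f\equiv1$, and let $w\equiv1$. Step 2 of Lemma \ref{lem:decay} gives $P\le c\sqrt\la$, so $\Psi(s,t)\ge e^{-c\sqrt\la(s-t)}$. All kernels in \eqref{K} are positive. Therefore, for large $\la$,
\[
\int_0^T(\bar v_\rho-v^\la)ds=\int_0^T(\CK_\la w-\CM_\rho w)ds\ge\int_0^T\CS_\rho\CV_\kappa\CM_\rho w\,ds\ge c^{-1}\la^{-1/2},
\]
where the last step uses the lower bound in \eqref{kbd}. The rate in \eqref{rate} is thus attained.
\end{rem}

\end{document}
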